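\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\info}{\imath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Eapx}{\mathcal{E}_{\mathrm{apx}}}
\newcommand{\Eflow}{\mathcal{E}_{\mathrm{flow}}}
\newcommand{\Edisc}{\mathcal{E}_{\mathrm{disc}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\title{Sharp Entropy-Based Convergence Rates for Diffusion Models}
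\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler replaces the reverse-time SDE by $K$ denoising steps. The known entropy-based KL guarantees for the standard DDPM sampler decay like $1/K$, and the pathwise comparison behind them cannot give a faster rate. We prove that the output converges at rate $1/K^2$. For a target with Shannon entropy $H$ and varentropy $V$, the KL error is $O((H^2+V+H)L^2/K^2)$ plus the usual score error, where $L$ is the length of the log-SNR range. The constant is universal, and a version stated through the information density holds for every target with a finite second moment. We also prove matching lower bounds that hold for every schedule. They show that the varentropy cannot be dropped. Finally, we lower the power of the entropy in the bound on the MMSE derivative from $2$ to the optimal value $3/2$.
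\end{abstract}

\section{Introduction}
Diffusion models \cite{ho,song} corrupt data with Gaussian noise, learn to denoise at each noise level, and generate samples by running the corruption backward. The backward dynamics are simulated in finitely many steps, each costing one network evaluation. The output therefore has a statistical error, inherited from the learned denoiser, and a discretization error, which determines how many steps are needed.

General bounds on the discretization error grow with the ambient dimension $d$. Aghapour, Bayraktar and Zhang \cite{abz} showed that for a discrete target the dimension can be replaced by the Shannon entropy $H$. Assuming that the information content is sub-exponential, they proved
\begin{equation}\label{eq:abz}
|\mmse'(\gamma)|\lesssim \frac{H^2}{\gamma^2}
\qquad\text{and deduced}\qquad
\KL\lesssim \frac{H^2L^2}{K}+\text{score error}.
\end{equation}
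Here $\mmse(\gamma)$ is the minimum mean square error (MMSE) at signal-to-noise ratio (SNR) $\gamma$, and the sampler takes $K$ steps across a log-SNR range of length $L$. The factor $H^2L^2$ can be reduced to $HL$, but the entropy-based KL bounds we know for this sampler \cite{ab,rp,wain} are all of order $1/K$. They compare the sampler with the reverse SDE on path space, where that order is exact.

In this work we compare the sampler with a different Markov chain, which has the correct marginals and is built from the probability-flow ODE. The error is then governed by the acceleration of the flow. The main new observation is that the weighted mean square acceleration equals the variance of an explicit martingale, and that this variance is controlled by the second moment of the information density.

Our contributions are the following. Write $V$ for the variance of the information content.
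\begin{itemize}
\item For the sampler and grid of \cite{abz}, and with the same measure of score error, we prove
\[
\KL\le \frac{9\,(H^2+V+3H)\,L^2}{K^2}+\text{score error}\qquad(K\ge L).
\]
For $H\ge1$ this gains a full factor $K$ over \eqref{eq:abz}, under a weaker assumption. The general form of the bound covers non-discrete targets (Theorem~\ref{thm:main}).
\item We prove $\gamma^2|\mmse'(\gamma)|\le 20\sqrt{H(H^2+V+3H)}$ and show that the order $H^{3/2}$ is attained (Theorem~\ref{thm:mmse}).
\end{itemize}
We then show that the convergence rate is optimal for this sampler.
\begin{itemize}
\item There is a single target on which every schedule, for every $K\ge HL$, has KL error $\gtrsim H^2L^2/K^2$, even with the exact denoiser. For $V\ge H^2$ the worst-case error has order $\min\{(H^2+V)L^2/K^2,\ HL/K\}$. Theorem~\ref{thm:lower} gives the parameter ranges.
\end{itemize}

\section{Related Work}
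Polynomial guarantees for DDPM under weak assumptions go back to \cite{chen23}. The KL rate $\tilde O(d/K)$ was proved in \cite{benton} using stochastic localization \cite{eldan}, and \cite{hwc} replaces $d$ by an intrinsic dimension. In total variation (TV), \cite{liyan} obtained $\tilde O(d/K)$.

On the information-theoretic side, Reeves and Pfister \cite{rp} bound the pathwise KL through mutual information, and Wainwright \cite{wain} gives refined bounds and schedules based on the MMSE curve. Aghapour and Bayraktar \cite{ab} obtain a KL bound of order $1/K$ that is linear in the entropy. Their revised version adds a TV bound which, for discrete targets, gives $O(HL/K)$. This is the closest earlier result. A TV bound does not control KL. In the other direction, Theorem~\ref{thm:main} and Pinsker's inequality recover this TV rate when $H\ge1$ and $V\lesssim H^2$. The bound of \cite{ab} needs no condition on $V$. We show that its order is optimal and that its KL analogue is false without such a condition.

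KL bounds of order $\tilde O(d^2/K^2)$ were proved by Jain and Zhang \cite{jz}, for a sampler that alternates ODE steps with noising, and by Jiao, Zhou and Li \cite{jzl} for DDPM. The comparison chain in Proposition~\ref{prop:decomp} is their idea. What we add is a dimension-free, logarithm-free estimate of its cost. At a single noise level, Gao and Jiao \cite{gj} found the sharp dependence on $d$ of the acceleration of the flow and of the squared posterior covariance. Theorem~\ref{thm:mmse} is an entropy counterpart of their $d^{3/2}$ bound for the latter.

Other algorithms, which use rejection sampling or high-order prediction, reach accuracy $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$ and can be sublinear in the dimension \cite{ccdr,settle,wz}. We do not improve on their query complexity: our upper and lower bounds concern the DDPM sampler itself. The oracle lower bounds of \cite{xp,settle,wz} hide narrow critical windows behind inexact scores. We borrow the idea of spreading such windows across noise levels. Our windows come from the all-or-nothing transition of a sparse Bernoulli variable (see \cite{rxz}), and we estimate the bias they cause when the scores are exact.

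\section{Problem Setup}
Let $p$ be the target distribution on $\R^d$ and let $Z\sim p$. Fix $0<\delta<T$ and put $L:=\log(T/\delta)$.

\paragraph{Forward process.}
The noised data are $X_t=Z+W_t$, where $W$ is a Brownian motion independent of $Z$. The aim is to sample from the law of $X_\delta$.

\paragraph{Reverse process.}
We index time by the SNR $\gamma=1/t$ and rescale:
\[
Y_\gamma:=\gamma X_{1/\gamma}=\gamma Z+B_\gamma,\qquad Y_0:=0 .
\]
By time inversion, $B_\gamma=\gamma W_{1/\gamma}$ is a Brownian motion independent of $Z$. Let $\cF_\gamma:=\sigma(Y_u:u\le\gamma)$. The law of $Z$ given $\cF_\gamma$ is $\pi_{\gamma,Y_\gamma}$, where
\begin{equation}\label{eq:post}
\pi_{\gamma,y}(dz):=e^{\langle y,z\rangle-\gamma\|z\|^2/2-F(\gamma,y)}p(dz),\qquad
F(\gamma,y):=\log\int e^{\langle y,z\rangle-\gamma\|z\|^2/2}p(dz).
\end{equation}
Its mean is the denoiser $m=\nabla F$ and its covariance is $\Sigma=\nabla^2F$, with derivatives taken in $y$. We write $m_\gamma:=m(\gamma,Y_\gamma)$, $\Sigma_\gamma:=\Sigma(\gamma,Y_\gamma)$ and $\mmse(\gamma):=\E\|Z-m_\gamma\|^2$. In these coordinates the reverse SDE is
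\begin{equation}\label{eq:sde}
dY_\gamma=m(\gamma,Y_\gamma)\,d\gamma+d\bar B_\gamma ,
\end{equation}
where the innovation process $\bar B$ is an $(\cF_\gamma)$-Brownian motion.

\paragraph{Approximate reverse process.}
A grid is a deterministic sequence $1/T=\gamma_0<\dots<\gamma_K=1/\delta$. Put $\Delta_k:=\gamma_k-\gamma_{k-1}$ and $h_k:=\Delta_k/\gamma_{k-1}$. Given a measurable learned denoiser $\hat m$, the sampler is
\begin{equation}\label{eq:sampler}
\hat Y_k=\hat Y_{k-1}+\Delta_k\,\hat m(\gamma_{k-1},\hat Y_{k-1})+\sqrt{\Delta_k}\,\xi_k,
\qquad \xi_k\overset{\text{iid}}{\sim}\mathcal N(0,I_d).
\end{equation}
In the variable $\hat Y_k/\gamma_k$ this is exactly the scheme of \cite{abz}, which freezes the denoiser and integrates the linear part of the drift. It is also known as DDPM, or DDIM with $\eta=1$.

Let $\mu_k$ and $\hat\mu_k$ be the laws of $Y_{\gamma_k}$ and $\hat Y_k$. As in \cite{abz}, we take $\hat\mu_0=\mu_0$. KL and TV are invariant under rescaling, so $\KL(\mu_K\|\hat\mu_K)$ is the divergence between the law of $X_\delta$ and the generated law.

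\paragraph{Error decomposition.}
The statistical error is
\[
\Eapx:=\sum_{k=1}^K\Delta_k\,\E\big\|(m-\hat m)(\gamma_{k-1},Y_{\gamma_{k-1}})\big\|^2 .
\]
When $\E\|Z\|^2<\infty$, the pathwise argument of \cite[Propositions 1 and 2]{abz} gives
\begin{equation}\label{eq:path}
\KL(\mu_K\|\hat\mu_K)\le\tfrac12(\Edisc+\Eapx),\qquad
\Edisc=\sum_{k=1}^K\int_{\gamma_{k-1}}^{\gamma_k}(\gamma_k-\gamma)\,|\mmse'(\gamma)|\,d\gamma .
\end{equation}
For a fixed nondegenerate target, $\Edisc$ is at least a constant times $\sum_k\Delta_k^2$, so it cannot decay faster than $1/K$.

To obtain a different decomposition, suppose for now that $p$ has bounded support. The probability-flow ODE is
\begin{equation}\label{eq:flow}
\dot v_\theta=m(\theta^2,\theta v_\theta),\qquad \theta\ge0,\qquad v_0\sim\mathcal N(0,I_d),
\end{equation}
and we define its \emph{acceleration energy} up to SNR $\Gamma$ by
\[
\cA(\Gamma):=2\int_0^{\sqrt\Gamma}\theta^3\,\E\|\ddot v_\theta\|^2\,d\theta .
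\]

\begin{proposition}\label{prop:decomp}
Let $p$ have bounded support. Then $\theta v_\theta$ has the law of $Y_{\theta^2}$ for every $\theta$. Moreover, on every grid,
\[
\KL(\mu_K\|\hat\mu_K)\le\frac12\Big(\sqrt{\Eflow}+\sqrt{\Eapx}\Big)^2,\qquad
\Eflow:=\frac16\sum_{k=1}^Kh_k^2\Big[\cA\Big(\frac{\gamma_k^2}{\gamma_{k-1}}\Big)-\cA(\gamma_{k-1})\Big].
\]
\end{proposition}

The step sizes now enter quadratically, and it remains to bound $\cA$ independently of $d$.

\section{Main Results}
We first bound the acceleration energy by an information-theoretic quantity. We then deduce the convergence rate and the bound on the MMSE derivative.

\begin{definition}
The information density at SNR $\gamma$ is
\[
\info_\gamma:=\log\frac{d\pi_{\gamma,Y_\gamma}}{dp}(Z).
\]
Its mean $I_\gamma:=\E\,\info_\gamma$ is the mutual information $I(Z;X_{1/\gamma})$. We set
\[
\cJ_\gamma:=\E[\info_\gamma^2]+I_\gamma .
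\]
If $p$ is discrete, its information content is $\info(Z):=-\log p(Z)$, its entropy is $H:=\E\,\info(Z)$, and its varentropy is $V:=\operatorname{Var}\info(Z)$. Its R\'enyi entropy of order $1/2$ is $H_{1/2}:=2\log\sum_z\sqrt{p(z)}$.
\end{definition}

\begin{assumption}\label{ass}
The target satisfies $\E\|Z\|^2<\infty$.
\end{assumption}

This is the only assumption, and the value of the second moment does not enter the theorems. The next proposition relates $\cJ_\gamma$ to more familiar quantities.

\begin{proposition}\label{prop:J}
For every $\gamma>0$ the following hold.
\begin{enumerate}
\item[(i)] If $p$ is discrete with $H<\infty$, then $I_\gamma\le H$ and $\cJ_\gamma\le H^2+V+3H$. Also $H^2+V\le(H_{1/2}+3)^2$.
\item[(ii)] If $p$ is carried by $N$ Borel sets of diameter at most $r$, then $\cJ_\gamma\le(\log N+\gamma r^2+5)^2$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:SE}
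Assumption 2 of \cite{abz} requires $\E e^{\lambda(\info(Z)-H)}\le e^{\nu^2\lambda^2}$ for $\lambda$ in an interval around $0$. Expanding at $\lambda=0$ gives $V\le2\nu^2$. Under that assumption, then, $\cJ_\gamma\le H^2+3H+2\nu^2$.
\end{remark}

\paragraph{From acceleration to an information bound.}
The following estimate is the core of the upper bound.

\begin{theorem}\label{thm:energy}
If $p$ has bounded support, then $\cA(\Gamma)\le9\,\cJ_\Gamma$ for every $\Gamma>0$.
\end{theorem}

The proof writes the acceleration as the gradient of a scalar function $U$. This function is the relative entropy of the posterior with respect to the prior, minus $\frac\gamma2\tr\Sigma$. The flow and the reverse SDE have the same marginals, so $\cA(\Gamma)$ is the variance of the martingale part of $U(\gamma,Y_\gamma)$ at time $\Gamma$. We bound this variance directly, without estimating the acceleration at individual noise levels.

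\paragraph{Convergence on the geometric grid.}
Take $\gamma_k=\gamma_0e^{kL/K}$, and use the same formula to define $\Gamma:=\gamma_{K+1}$. Then $h_k=h:=e^{L/K}-1$ and $\gamma_k^2/\gamma_{k-1}=\gamma_{k+1}$. For bounded targets, Theorem~\ref{thm:energy} gives
\begin{equation}\label{eq:Eflow}
\Eflow=\frac{h^2}{6}\sum_{k=1}^K\big[\cA(\gamma_{k+1})-\cA(\gamma_{k-1})\big]\le\frac{h^2}{3}\cA(\Gamma)\le3h^2\cJ_\Gamma .
\end{equation}
A truncation argument removes the boundedness and yields our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the sampler \eqref{eq:sampler} on the geometric grid satisfies
\begin{equation}\label{eq:main}
\KL(\mu_K\|\hat\mu_K)\le\frac12\Big(h\sqrt{3\cJ_\Gamma}+\sqrt{\Eapx}\Big)^2,
\qquad h=e^{L/K}-1,\quad \Gamma=\frac{1+h}{\delta}.
\end{equation}
If $K\ge L$, the right-hand side is at most $9\cJ_\Gamma L^2/K^2+\Eapx$. In particular, for discrete $p$ and $K\ge L$,
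\begin{equation}\label{eq:main-discrete}
\KL(\mu_K\|\hat\mu_K)\le\frac{9\,(H^2+V+3H)\,L^2}{K^2}+\Eapx .
\end{equation}
\end{theorem}

For comparison, we recall the first-order bound (cf.\ \cite{rp,wain,ab}). Use \eqref{eq:path}, integrate by parts, and apply the monotonicity of $\mmse$ and the I-MMSE identity $\int_0^\gamma\mmse=2I_\gamma$ of \cite{gsv}. On the geometric grid this gives
\begin{equation}\label{eq:first}
\Edisc\le h\int_{\gamma_0}^{\gamma_K}\gamma\,|\mmse'(\gamma)|\,d\gamma\le h\int_0^{\gamma_K}\mmse(\gamma)\,d\gamma\le2hH .
\end{equation}
Suppose that $H\ge1$ and that the assumptions of \cite{abz} hold with fixed constants. To make the discretization error at most $\varepsilon^2\le1$, the bound \eqref{eq:abz} asks for $O(H^2L^2/\varepsilon^2)$ steps and \eqref{eq:first} asks for $O(HL/\varepsilon^2)$. By \eqref{eq:main-discrete}, $O(HL/\varepsilon)$ steps suffice.

\begin{remark}
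Proposition~\ref{prop:J}(ii) with $r=\sqrt\delta$ gives $\KL\lesssim(1+\log N)^2L^2/K^2+\Eapx$ for $K\ge L$, where $N$ is the covering number of the support at scale $\sqrt\delta$. The second-order rate thus also adapts to intrinsic dimension.
\end{remark}

\paragraph{The MMSE derivative.}
The same tools sharpen \cite[Theorem 1]{abz}.

\begin{theorem}\label{thm:mmse}
Under Assumption~\ref{ass}, for every $\gamma>0$,
\[
\gamma^2\,|\mmse'(\gamma)|\le20\sqrt{I_\gamma\,\cJ_\gamma}.
\]
For discrete $p$ the right-hand side is at most $20\sqrt{H(H^2+V+3H)}$. Conversely, let $p$ be uniform on the standard basis of $\R^N$, so that $H=\log N$ and $V=0$. For all large $N$ we have $\gamma^2|\mmse'(\gamma)|\ge cH^{3/2}$ at $\gamma=2H$, with a universal $c>0$.
\end{theorem}

\section{No Schedule Does Better}
The geometric grid ignores the target. A schedule tuned to the target, such as the loss-adaptive schedule of \cite{abz}, can do better on particular distributions. We show that it cannot improve the worst-case rate. In this section $\hat m=m$, so that $\Eapx=0$, and the dimension is unrestricted.

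\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $L\ge1$ and $\bar H\ge C\log(2L)$.
\begin{enumerate}
\item[(a)] There is a finitely supported $p$ with $H^2+V\le\bar H^2$ such that, for every $K$ and every grid,
\[
\sqrt{\tfrac12\KL(\mu_K\|\hat\mu_K)}\ \ge\ \TV(\mu_K,\hat\mu_K)\ \ge\ c\min\Big\{1,\frac{\bar HL}{K}\Big\}.
\]
\item[(b)] Let $\bar V\in[\bar H^2,\infty]$ and $K\ge CL\log(2L)$. There is a finitely supported $p$ with $H\le\bar H$ and $V\le\bar V$ such that, on every $K$-step grid,
\[
\KL(\mu_K\|\hat\mu_K)\ge c\min\Big\{\frac{(\bar H^2+\bar V)L^2}{K^2},\ \frac{\bar HL}{K}\Big\}.
\]
\item[(c)] Let $q\ge1$ be an integer with $\bar H\ge Cq\log(2L)$, and let $\bar HL\le K\le e^{\bar H/8}$. There is a uniform distribution on at most $e^{\bar H}$ points such that, on every $K$-step grid,
\[
\KL(\mu_K\|\hat\mu_K)\ge\frac{c}{q^3}\Big(\frac{\bar HL}{K}\Big)^{2+1/q}.
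\]
\end{enumerate}
\end{theorem}

Combining part (b) with \eqref{eq:main-discrete} and \eqref{eq:first} determines the worst-case error up to universal constants. In the range of part (b),
\[
\sup_{p:\,H\le\bar H,\ V\le\bar V}\ \inf_{\text{grids}}\ \KL(\mu_K\|\hat\mu_K)
\ \asymp\ \min\Big\{\frac{(\bar H^2+\bar V)L^2}{K^2},\ \frac{\bar HL}{K}\Big\},
\]
where the supremum runs over discrete targets satisfying Assumption~\ref{ass}. The geometric grid attains this order for all of them at once. Taking $\bar V=\infty$ shows that a bound on the entropy alone gives only the rate $1/K$.

Uniform distributions satisfy the sub-exponential assumption of \cite{abz} for every $\nu>0$. Part (c) therefore shows that, under that assumption too, the exponent $2$ in $(HL/K)^2$ cannot be increased.

The hard targets have many independent coordinates, each of which is rarely nonzero. A nonzero coordinate becomes detectable within a short window of SNR values. The sampler reacts one step late in that window and produces too few nonzero coordinates. Giving the coordinates different amplitudes spreads the windows over the whole SNR range, so no grid can resolve all of them.

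\section{Future work}
Our hard targets have dimension exponential in the rarity parameter $R$ of Appendix~\ref{app:lower}, and we have not determined the smallest dimension in which Theorem~\ref{thm:lower} holds. For uniform targets, part (c) leaves an arbitrarily small gap in the exponent. It would also be useful to estimate the increments of $\cA$ from a trained model, since Proposition~\ref{prop:decomp} would then give a second-order criterion for choosing a schedule.

\newpage
\appendix

\section{Proof of Proposition~\ref{prop:decomp}}
We use the flow-then-noise comparison of \cite{jz,jzl}. Throughout, $\xi\sim\mathcal N(0,I_d)$ is independent of $Z$.

\paragraph{Marginals of the flow.}
By \eqref{eq:post}, the vector field in \eqref{eq:flow} is $b_\theta(v)=\E[Z\mid\theta Z+\xi=v]$. Since $Z$ is bounded, $b$ is smooth and bounded, and it is Lipschitz in $v$ uniformly on bounded intervals of $\theta$. The flow is therefore well defined.

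Fix $\theta'>0$ and a smooth compactly supported function $f$. For $\theta\le\theta'$, let $g_\theta$ be $f$ composed with the flow map from time $\theta$ to time $\theta'$. Then $\partial_\theta g_\theta+\langle b_\theta,\nabla g_\theta\rangle=0$, so
\[
\frac{d}{d\theta}\E\,g_\theta(\theta Z+\xi)=\E\big\langle\nabla g_\theta(\theta Z+\xi),\,Z-b_\theta(\theta Z+\xi)\big\rangle=0 .
\]
Comparing $\theta=0$ with $\theta=\theta'$ shows that $v_{\theta'}$ has the law of $\theta'Z+\xi$. This is the first claim.

\paragraph{A chain with exact marginals.}
Fix $k$, and put $\theta_0:=\sqrt{\gamma_{k-1}}$ and $\theta_1:=\gamma_k/\theta_0=(1+h_k)\theta_0$. For $y\in\R^d$, run the ODE from $v_{\theta_0}=y/\theta_0$ and set $\Phi_k(y):=\theta_0v_{\theta_1}$. If $y\sim\mu_{k-1}$, then $\Phi_k(y)$ has the law of
\[
\theta_0(\theta_1Z+\xi)=\gamma_kZ+\sqrt{\gamma_{k-1}}\,\xi .
\]
Hence the Markov chain $Y^*_k=\Phi_k(Y^*_{k-1})+\sqrt{\Delta_k}\,\xi_k$ started from $\mu_0$ has marginals $\mu_k$.

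Let $r_k(y):=\Phi_k(y)-y-\Delta_km(\gamma_{k-1},y)$. The kernels of $Y^*$ and $\hat Y$ are Gaussian with the same covariance. Data processing and the chain rule give
\begin{equation}\label{eq:chain}
\KL(\mu_K\|\hat\mu_K)\le\sum_{k=1}^K\frac1{2\Delta_k}\int\big\|r_k(y)+\Delta_k(m-\hat m)(\gamma_{k-1},y)\big\|^2\mu_{k-1}(dy).
\end{equation}

\paragraph{The remainder.}
Since $\Delta_k=\theta_0(\theta_1-\theta_0)$, Taylor's formula yields
\[
r_k=\theta_0\big(v_{\theta_1}-v_{\theta_0}-(\theta_1-\theta_0)\dot v_{\theta_0}\big)=\theta_0\int_{\theta_0}^{\theta_1}(\theta_1-\theta)\,\ddot v_\theta\,d\theta .
\]
By Cauchy--Schwarz,
\[
\frac1{\Delta_k}\int\|r_k\|^2d\mu_{k-1}
\le\frac{h_k^2\,\theta_0^3}{3}\int_{\theta_0}^{\theta_1}\E\|\ddot v_\theta\|^2d\theta
\le\frac{h_k^2}{6}\big[\cA(\theta_1^2)-\cA(\theta_0^2)\big].
\]
The right-hand sides sum to $\Eflow$. Minkowski's inequality in \eqref{eq:chain} completes the proof. \qed

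\section{Proof of Proposition~\ref{prop:J}}
By definition, $\E[e^{-\info_\gamma}\mid Y_\gamma]=1$. Since $e^{-x}-1+x\ge x_-^2/2$ for all real $x$, we get $\E(\info_\gamma)_-^2\le2I_\gamma$. Thus
\begin{equation}\label{eq:pos}
\cJ_\gamma\le\E(\info_\gamma)_+^2+3I_\gamma\le\big(\|(\info_\gamma)_+\|_{L^2}+\tfrac32\big)^2 .
\end{equation}

(i) Posterior masses are at most one, so $(\info_\gamma)_+\le\info(Z)$. This gives $I_\gamma\le H$, and the first inequality in \eqref{eq:pos} gives the bound on $\cJ_\gamma$. Next, $\E e^{\info(Z)/2}=e^{H_{1/2}/2}$, so $\Prob(\info(Z)>H_{1/2}+t)\le e^{-t/2}$. Integrating gives $\|\info(Z)\|_{L^2}\le H_{1/2}+\sqrt8$.

(ii) We may take the sets to be disjoint. Let $\mathcal D$ be the one containing $Z$, and let $\bar Z$ be the mean of $p(\cdot\mid\mathcal D)$. By \eqref{eq:post} and Jensen's inequality on $\mathcal D$,
\[
e^{-\info_\gamma}=\int e^{\langle z-Z,B_\gamma\rangle-\gamma\|z-Z\|^2/2}p(dz)\ge p(\mathcal D)\,e^{\langle\bar Z-Z,B_\gamma\rangle-\gamma r^2/2}.
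\]
The last estimate of (i), applied to the label $\mathcal D$, gives $\|\log p(\mathcal D)\|_{L^2}\le\log N+3$. Since $\|\bar Z-Z\|\le r$,
\[
\|(\info_\gamma)_+\|_{L^2}\le\log N+3+r\sqrt\gamma+\tfrac12\gamma r^2\le\log N+\gamma r^2+\tfrac72 .
\]
Now apply \eqref{eq:pos}. \qed

\section{Proof of Theorem~\ref{thm:energy}}
There are three steps. We identify $\cA(\Gamma)$ with the variance of a martingale, relate the information density to the accumulated denoising error, and use the latter to bound the martingale. As $Z$ is bounded, so are $m$, $\Sigma$ and $\nabla\tr\Sigma$. All stochastic integrals below are therefore square-integrable martingales.

\paragraph{Step 1: the acceleration is a gradient.}
Let $\mathcal L:=\partial_\gamma+\langle m,\nabla\rangle+\frac12\Delta$ be the generator of \eqref{eq:sde}. Differentiating \eqref{eq:post} gives
\begin{equation}\label{eq:pde}
\partial_\gamma F=-\tfrac12\big(\tr\Sigma+\|m\|^2\big),\qquad
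\partial_\gamma m=-\tfrac12\nabla\tr\Sigma-\Sigma m .
\end{equation}
Since $\Delta m=\nabla\tr\Sigma$, the second identity says that $\mathcal Lm=0$. Its divergence gives the usual covariance identity of stochastic localization, $\mathcal L\tr\Sigma=-\tr(\Sigma^2)$. It also follows that
\[
\mathcal LF=\tfrac12\|m\|^2,\qquad \mathcal L\|m\|^2=\tr(\Sigma^2),\qquad \mathcal L\langle y,m\rangle=\|m\|^2+\tr\Sigma .
\]
Define
\[
U(\gamma,y):=\langle y,m\rangle-\frac\gamma2\|m\|^2-\gamma\tr\Sigma-F .
\]
Then $U(0,0)=0$, and the identities above give
\begin{equation}\label{eq:U}
\nabla U=\Sigma(y-\gamma m)-\gamma\nabla\tr\Sigma,\qquad \mathcal LU=\frac\gamma2\tr(\Sigma^2).
\end{equation}
Differentiating \eqref{eq:flow} and using \eqref{eq:pde}, we find
\[
\ddot v_\theta=2\theta\,\partial_\gamma m+\Sigma(v_\theta+\theta m)=\Sigma(v_\theta-\theta m)-\theta\nabla\tr\Sigma=\frac1\theta\nabla U(\theta^2,\theta v_\theta).
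\]
By Proposition~\ref{prop:decomp}, $\theta v_\theta$ has the law of $Y_{\theta^2}$. Substituting $\gamma=\theta^2$ and applying It\^o's formula and isometry,
\begin{equation}\label{eq:iso}
\cA(\Gamma)=\int_0^\Gamma\E\|\nabla U(\gamma,Y_\gamma)\|^2d\gamma=\E\big(U(\Gamma,Y_\Gamma)-A_\Gamma\big)^2,
\qquad A_\gamma:=\int_0^\gamma\frac u2\tr(\Sigma_u^2)\,du .
\end{equation}

Put $S_\gamma:=\frac\gamma2\tr\Sigma_\gamma$ and $D:=S_\Gamma+A_\Gamma$. By \eqref{eq:post},
\begin{equation}\label{eq:info}
\info_\gamma=\langle Y_\gamma,Z\rangle-\frac\gamma2\|Z\|^2-F(\gamma,Y_\gamma).
\end{equation}
Conditioning on $\cF_\Gamma$ gives $U(\Gamma,Y_\Gamma)=\E[\info_\Gamma\mid\cF_\Gamma]-S_\Gamma$. Hence \eqref{eq:iso} implies
\begin{equation}\label{eq:A-D}
\sqrt{\cA(\Gamma)}=\big\|\E[\info_\Gamma-D\mid\cF_\Gamma]\big\|_{L^2}\le\|\info_\Gamma-D\|_{L^2}.
\end{equation}

\paragraph{Step 2: information density and denoising error.}
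Let
\[
Q_\gamma:=\frac12\int_0^\gamma\|Z-m_u\|^2du .
\]
By \eqref{eq:pde}, $dF(\gamma,Y_\gamma)=\langle m_\gamma,dY_\gamma\rangle-\frac12\|m_\gamma\|^2d\gamma$. Work in the filtration generated by $Z$ and $B$, and substitute $dY_\gamma=Z\,d\gamma+dB_\gamma$ in \eqref{eq:info}. This gives the pointwise I-MMSE relation of \cite{vw}:
\[
\info_\gamma=Q_\gamma+\int_0^\gamma\langle Z-m_u,dB_u\rangle .
\]
Consequently,
\begin{equation}\label{eq:Q}
\E Q_\gamma=I_\gamma,\qquad \E(\info_\gamma-Q_\gamma)^2=2I_\gamma,\qquad
\|Q_\gamma\|_{L^2}\le\|\info_\gamma\|_{L^2}+\sqrt{2I_\gamma}\le\sqrt{3\cJ_\gamma}.
\end{equation}

\paragraph{Step 3: comparing $D$ with $Q_\Gamma$.}
For $u\le\gamma$ the vector $m_u$ is $\cF_\gamma$-measurable, so $\E[\|Z-m_u\|^2\mid\cF_\gamma]\ge\tr\Sigma_\gamma$. Integrating in $u$,
\begin{equation}\label{eq:SQ}
S_\gamma\le\E[Q_\gamma\mid\cF_\gamma].
\end{equation}
Since $\mathcal L\tr\Sigma=-\tr(\Sigma^2)$, the process $S_\gamma+A_\gamma-\frac12\int_0^\gamma\tr\Sigma_u\,du$ is an $(\cF_\gamma)$-martingale. Also $\tr\Sigma_u=\E[\|Z-m_u\|^2\mid\cF_u]$. Together with \eqref{eq:SQ}, these facts give, for $\gamma\le\Gamma$,
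\begin{equation}\label{eq:potential}
\E[D-A_\gamma\mid\cF_\gamma]=S_\gamma+\E[Q_\Gamma-Q_\gamma\mid\cF_\gamma]\le\E[Q_\Gamma\mid\cF_\gamma].
\end{equation}

We now argue as in the classical energy inequality for increasing processes \cite{dm}. Pathwise,
\[
D^2=S_\Gamma^2+2\int_0^\Gamma(D-A_\gamma)\,dA_\gamma .
\]
The density $dA_\gamma/d\gamma$ is nonnegative and $\cF_\gamma$-measurable. By \eqref{eq:SQ}, \eqref{eq:potential} and Fubini's theorem,
\[
\E D^2\le\E[Q_\Gamma S_\Gamma]+2\,\E[Q_\Gamma A_\Gamma]\le2\,\E[Q_\Gamma D].
\]
Equivalently, $\|D-Q_\Gamma\|_{L^2}\le\|Q_\Gamma\|_{L^2}$. With \eqref{eq:A-D}, \eqref{eq:Q} and Cauchy--Schwarz, we conclude that
\[
\sqrt{\cA(\Gamma)}\le\|\info_\Gamma-Q_\Gamma\|_{L^2}+\|Q_\Gamma\|_{L^2}\le\|\info_\Gamma\|_{L^2}+\sqrt{8I_\Gamma}\le3\sqrt{\cJ_\Gamma}.
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For bounded targets, \eqref{eq:main} follows from Proposition~\ref{prop:decomp} and \eqref{eq:Eflow}. In general we may assume that $\cJ_\Gamma$ and $\Eapx$ are finite.

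Let $p^n$ be $p$ conditioned on $\{\|z\|\le n\}$. A superscript $n$ marks objects built from $p^n$, with $\hat m$ unchanged. Let $P_n$ and $w_n(\gamma,y)$ be the masses of this ball under $p$ and $\pi_{\gamma,y}$. Both tend to $1$, and
\[
\mu_k^n(dy)=P_n^{-1}w_n(\gamma_k,y)\,\mu_k(dy).
\]
We pass to the limit in each of the three quantities in \eqref{eq:main}.

First, $w_n\|m^n-m\|^2$ tends to zero pointwise. By Jensen's inequality it is at most $\tr\Sigma$, which is integrable under Assumption~\ref{ass}. Dominated convergence and the triangle inequality give $\limsup_n\Eapx^n\le\Eapx$.

Second, on $\{\|Z\|\le n\}$ we have $\info^n_\Gamma=\info_\Gamma+\log P_n-\log w_n$, with $w_n$ evaluated at $(\Gamma,Y_\Gamma)$. By bounded convergence,
\[
\E\big[\mathbf 1_{\{\|Z\|\le n\}}\log^2w_n\big]=\E\big[w_n\log^2w_n\big]\to0 .
\]
Hence $I^n_\Gamma\to I_\Gamma$ and $\cJ^n_\Gamma\to\cJ_\Gamma$.

Third, $\mu_k^n\to\mu_k$ in total variation. The samplers differ only in their initial laws, so $\hat\mu^n_K\to\hat\mu_K$ as well. Lower semicontinuity of KL now gives \eqref{eq:main}.

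The right-hand side of \eqref{eq:main} is at most $3h^2\cJ_\Gamma+\Eapx$. If $K\ge L$, then $h\le(e-1)L/K$, and $3(e-1)^2<9$. Proposition~\ref{prop:J}(i) gives \eqref{eq:main-discrete}. \qed

\section{Proof of Theorem~\ref{thm:mmse}}
We use the known identity $|\mmse'(\gamma)|=\E\tr(\Sigma_\gamma^2)$; see \cite[Proposition 5]{abz}.

\paragraph{Upper bound.}
It is enough to treat bounded $Z$. The general case then follows from the truncation in Appendix~\ref{app:main} and Fatou's lemma, since $\Sigma^n\to\Sigma$ pointwise.

The increment $\Xi:=B_\gamma-B_{\gamma/2}$ has law $\mathcal N(0,\frac\gamma2I_d)$ and is independent of $(Z,Y_{\gamma/2})$. Gaussian integration by parts in $\Xi$, followed by conditioning on $\cF_\gamma$, gives
\begin{equation}\label{eq:stein}
\E\big[\|Z-m_\gamma\|^2\langle Z-m_{\gamma/2},\Xi\rangle\big]
=-\gamma\,\E\big\langle Z-m_{\gamma/2},\Sigma_\gamma(Z-m_\gamma)\big\rangle=-\gamma\,\E\tr(\Sigma_\gamma^2).
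\end{equation}
As $\mmse$ is nonincreasing, \eqref{eq:Q} shows that
\[
\E\langle Z-m_{\gamma/2},\Xi\rangle^2=\frac\gamma2\mmse(\gamma/2)\le2\,\E Q_\gamma=2I_\gamma .
\]
Let $\tilde m:=\gamma^{-1}\int_0^\gamma m_u\,du$. Jensen's inequality gives $\|Z-\tilde m\|^2\le2Q_\gamma/\gamma$. Moreover, $Z-m_\gamma=(Z-\tilde m)-\E[Z-\tilde m\mid\cF_\gamma]$. Therefore
\[
\big(\E\|Z-m_\gamma\|^4\big)^{1/2}\le4\big(\E\|Z-\tilde m\|^4\big)^{1/2}\le\frac8\gamma\sqrt{3\cJ_\gamma}.
\]
Cauchy--Schwarz in \eqref{eq:stein} yields $\gamma^2\E\tr(\Sigma_\gamma^2)\le8\sqrt{6I_\gamma\cJ_\gamma}\le20\sqrt{I_\gamma\cJ_\gamma}$. The discrete form follows from Proposition~\ref{prop:J}(i).

\paragraph{Lower bound.}
Let $Z$ be uniform on $\{e_1,\dots,e_N\}$, let $\gamma=2\log N$, and let $w_i$ be the posterior mass of $e_i$. Keeping only the diagonal of $\Sigma_\gamma$ and using symmetry,
\[
\E\tr(\Sigma_\gamma^2)\ge\sum_i\E\big[w_i^2(1-w_i)^2\big]=\E\big[w_1(1-w_1)^2\mid Z=e_1\big].
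\]
Given $Z=e_1$, there are independent standard normals $g_i$ such that
\[
\log\frac{w_1}{1-w_1}=\gamma+\sqrt\gamma\,g_1-\log\Omega,\qquad \Omega:=\sum_{i\ge2}e^{\sqrt\gamma g_i}.
\]
We have $\E\Omega\le e^\gamma$, and $\max_{i\ge2}g_i\ge\sqrt\gamma-1$ with probability tending to one. Hence $|\log\Omega-\gamma|\le\sqrt\gamma$ with probability tending to one. Given such a value of $\Omega$, the log-odds lie in $[-1,1]$ with probability at least $c/\sqrt\gamma$. Thus $\gamma^2\E\tr(\Sigma_\gamma^2)\ge c'\gamma^{3/2}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first estimate the bias of the sampler for a family of scalar targets and then take products. In this appendix $c$ and $C$ are positive universal constants that may change from line to line.

\subsection{A family of two-point targets}
Let $\sigma(x):=1/(1+e^{-x})$. Fix $R\ge R_0$ with $1\le L\le e^{R/40}$, where $R_0$ is a large universal constant. Put
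\[
\alpha:=\sigma(-R),\qquad n_0:=\lceil(L+2)R\rceil+1,\qquad \kappa_j:=2R\delta\,e^{-1+(j-1)/R}\quad(j\ge1).
\]
These numbers do not depend on the grid. They satisfy
\begin{equation}\label{eq:range}
n_0\le4RL\le e^{R/20},\qquad \kappa_1\gamma_K=2R/e,\qquad \kappa_{n_0}\gamma_0\ge2eR .
\end{equation}

For $j\le n_0$ consider the scalar target $\sqrt{\kappa_j}\,\zeta$ with $\zeta\sim\mathrm{Bernoulli}(\alpha)$. Given $Y_\gamma=y$, the posterior probability of $\zeta=1$ is $\sigma(x)$, where
\begin{equation}\label{eq:logodds}
x=\sqrt{\kappa_j}\,y-\kappa_j\gamma/2-R .
\end{equation}
Let $x_k$ and $\hat x_k$ be the values of \eqref{eq:logodds} at $\gamma_k$ for the true process and for the sampler. With $\tau=\kappa_j\Delta_k$, they evolve in law as
\begin{equation}\label{eq:scalar}
x_k=x_{k-1}+\tau(\zeta-\tfrac12)+\sqrt\tau\,\xi_k,\qquad
\hat x_k=f_\tau(\hat x_{k-1})+\sqrt\tau\,\xi_k,
\end{equation}
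where $f_\tau(x):=x+\tau(\sigma(x)-\frac12)$. We have $\E\sigma(x_K)=\alpha$. Define $\hat\alpha_j:=\E\sigma(\hat x_K)$.

\begin{lemma}\label{lem:bias}
There is a universal $c_1\in(0,1]$ such that, on every grid,
\[
\frac1{n_0}\sum_{j=1}^{n_0}\hat\alpha_j\le(1-\beta)\,\alpha,\qquad \beta:=c_1\min\Big\{1,\frac{RL}K\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a dual representation.}
Fix $j$ and let $u_k(x):=\E[\sigma(\hat x_K)\mid\hat x_k=x]$. The map $f_\tau$ is an odd increasing bijection. Let $\Theta_K$ have distribution function $\sigma$. With fresh standard normals $\xi_k'$ and $\tau=\kappa_j\Delta_k$, set
\[
\Theta_k':=\Theta_k+\sqrt\tau\,\xi'_k,\qquad \Theta_{k-1}:=f_\tau^{-1}(\Theta_k').
\]
By backward induction, $\Theta_k$ is symmetric and has the continuous distribution function $u_k$. This is Siegmund's duality \cite{sieg} for the monotone chain $\hat x$.

We claim that $u_k(x)\le e^{2(x+1)/5}$ for all $x$ and $k$. This is trivial for $x\ge-1$, and it holds for $u_K=\sigma$. For $x<-1$ we have $f_\tau(x)\le x-\tau/5$, so the claim for $u_k$ gives
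\[
u_{k-1}(x)=\E\,u_k\big(f_\tau(x)+\sqrt\tau\,\xi_k\big)\le e^{\frac25(x+1-\tau/5)+\frac{2\tau}{25}}=e^{2(x+1)/5}.
\]
By symmetry we obtain, uniformly in $j$, $k$ and the grid,
\begin{equation}\label{eq:tails}
|u_k(x)-\mathbf 1_{\{x>0\}}|\le2e^{-|x|/5},\qquad \E e^{|\Theta_k|/5}\le C,\qquad \Prob(|\Theta_k|\le5)\ge\tfrac12 .
\end{equation}

\emph{Step 2: the bias of one step.}
Since $x_0$ and $\hat x_0$ have the same law, $\hat\alpha_j=\E u_0(x_0)$. Telescoping gives
\begin{equation}\label{eq:tele}
\alpha-\hat\alpha_j=\alpha\sum_{k=1}^KD_{k,j},\qquad D_{k,j}:=\frac{\E u_k(x_k)-\E u_{k-1}(x_{k-1})}{\alpha}.
\end{equation}
Let $\phi_a$ be the density of $\mathcal N(a/2-R,a)$, and take $a=\kappa_j\gamma_{k-1}$. The sub-probability density of $x_{k-1}$ is $\alpha\phi_a(x)$ on $\{\zeta=1\}$ and $\alpha e^{-x}\phi_a(x)$ on $\{\zeta=0\}$. Take the dual variables independent of the true process and write $s:=\Theta_{k-1}$. By \eqref{eq:scalar},
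\[
\E u_k(x_k)=\Prob\big(x_{k-1}\ge\Theta_k'-\tau(\zeta-\tfrac12)\big),\qquad \E u_{k-1}(x_{k-1})=\Prob(x_{k-1}\ge s).
\]
Substituting $\Theta_k'=f_\tau(s)$, we find $D_{k,j}=D^+-D^-$, where
\begin{equation}\label{eq:D}
D^+:=\E\int_{s-\tau(1-\sigma(s))}^s\phi_a(x)\,dx,\qquad
D^-:=\E\int_s^{s+\tau\sigma(s)}e^{-x}\phi_a(x)\,dx .
\end{equation}
Let $\ell_k:=\log(\gamma_k/\gamma_{k-1})$. In Steps 3 to 5 we prove that, for every $k$,
\begin{equation}\label{eq:goal}
\sum_{j=1}^{n_0}D_{k,j}\ge c\,R\ell_k\min\{1,R\ell_k\}.
\end{equation}

\emph{Step 3: two sums.}
For all $a>0$ and $x\in\R$, the Gaussian density satisfies
\begin{equation}\label{eq:gauss}
\sqrt a\,\phi_a(x)+a\,|\phi_a'(x)|\le C\exp\Big(-\frac{|x-a/2+R|}{5\sqrt{a+1}}\Big).
\end{equation}
Define
\[
g(a):=\exp\Big(-\frac{|a-2R|}{20\sqrt{a+1}}\Big),\qquad \psi(a):=\int e^{-|x|/5}\phi_a(x)\,dx .
\]
For any $\gamma>0$ and $a_j=\kappa_j\gamma$, we claim that
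\begin{equation}\label{eq:sums}
\sum_{j\le n_0}a_j\,g(a_j)\le CR^{3/2},\qquad \sum_{j\le n_0}\psi(a_j)\le C .
\end{equation}
The $a_j$ form a geometric progression of ratio $e^{1/R}$, so those in $[R,\infty)$ are at least $1$ apart. In the first sum, the terms with $a_j\in[R,4R]$ thus contribute at most $CR\cdot\sqrt R$. Those with $a_j>4R$ contribute at most $\sum a_je^{-\sqrt{a_j}/60}\le C$. Those with $a_j<R$ contribute at most $2R^2e^{-\sqrt R/30}\le C$.

For the second sum, \eqref{eq:gauss} gives $\psi(a)\le Ca^{-1/2}g(a)\le CR^{-3/2}a\,g(a)$ when $a\ge R$. When $a<R$, we have $\psi(a)\le\int e^{x/5}\phi_a(x)\,dx\le e^{-2R/25}$, and there are at most $n_0\le e^{R/20}$ such terms. This proves \eqref{eq:sums}.

From now on $k$ is fixed, $\ell:=\ell_k$ and $a_j:=\kappa_j\gamma_{k-1}$.

\emph{Step 4: long steps.}
The function $G(a):=\int_0^\infty\phi_a$ is the standard normal distribution function at $\sqrt a/2-R/\sqrt a$, so it is increasing. The term $D^+$ is the contribution of $\{\zeta=1\}$ to $D_{k,j}$. By \eqref{eq:tails},
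\[
D^+=\int u_k\,\phi_{a+\tau}-\int u_{k-1}\,\phi_a\ge G(a+\tau)-G(a)-2\psi(a+\tau)-2\psi(a).
\]
By Fubini's theorem,
\[
D^-=\int\phi_a(x)\,e^{-x}\,\Prob\big(x-\tau/2\le\Theta_k'\le f_\tau(x)\big)\,dx .
\]
For $x\ge-1$, the factor multiplying $\phi_a(x)$ is at most $e^{-x}\le Ce^{-|x|/5}$. For $x<-1$, the interval $[x-\tau/2,f_\tau(x)]$ has length at most $\tau e^x$ and lies below $x-\tau/5$. The inequality $-t^2/(2\tau)\le t/5+\tau/50$ and \eqref{eq:tails} bound the density of $\Theta_k'$ at a point $w$ by $C\tau^{-1/2}e^{w/5+\tau/50}$. In this case the factor is therefore at most $C\sqrt\tau\,e^{-\tau/50}e^{x/5}\le Ce^{-|x|/5}$. Hence $D^-\le C\psi(a)$.

Summing over $j$ and applying \eqref{eq:sums} at $\gamma_{k-1}$ and $\gamma_k$,
\[
\sum_{j\le n_0}D_{k,j}\ge\sum_{j\le n_0}\big[G(a_je^\ell)-G(a_j)\big]-C .
\]
Let $i_*:=\lfloor R\ell\rfloor$, so that $a_je^\ell\ge a_{j+i_*}$. The sum on the right is at least
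\[
\sum_{j\le n_0}\big[G(a_{j+i_*})-G(a_j)\big]=\sum_{i=1}^{i_*}\big[G(a_{n_0+i})-G(a_i)\big]\ge i_*\big[G(2eR)-G(2R/e)\big]\ge\frac{i_*}2 .
\]
Here we used \eqref{eq:range} and the bound $a_i\le\kappa_1\gamma_k$ for $i\le i_*$. So there is a universal $M\ge1$ such that $\sum_jD_{k,j}\ge R\ell/4$ whenever $R\ell\ge M$.

\emph{Step 5: short steps.}
Suppose $R\ell<M$. The constant $M$ is now fixed, and $c$, $C$, $R_0$ may depend on it. We have $\tau=h_ka$ and $\ell\le h_k\le2M/R\le1/4$. Write $\varsigma:=\sigma(s)$. Changing variables in \eqref{eq:D} and using $\varsigma e^{-s}=1-\varsigma$,
\begin{align}
D_{k,j}&=\E\Big[\tau(1-\varsigma)\int_0^1\Big(\phi_a\big(s-t\tau(1-\varsigma)\big)-e^{-t\tau\varsigma}\phi_a(s+t\tau\varsigma)\Big)dt\Big]\notag\\
&\ge\E\Big[\tau(1-\varsigma)\int_0^1\big(1-e^{-t\tau\varsigma}\big)\phi_a(s+t\tau\varsigma)\,dt\Big]-\tau^2\,\E\sup_{|x-s|\le\tau}|\phi_a'(x)|.\label{eq:gainloss}
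\end{align}

The first term in \eqref{eq:gainloss} is nonnegative for every $j$. If $|a-2R|\le\sqrt R$, then $\tau\le6M$ and $\phi_a\ge c/\sqrt R$ on $[-5,5+6M]$. Restricting to $\{|s|\le5\}$ and using \eqref{eq:tails}, the first term is then at least $c\tau^2/\sqrt R\ge c\,h_k^2R^{3/2}$. By \eqref{eq:range}, the sequence $(a_j)_{j\le n_0}$ crosses $[R,4R]$, where its gaps are at most $5$. So at least $\sqrt R/5$ indices satisfy $|a_j-2R|\le\sqrt R$, and the first terms sum to at least $c\,h_k^2R^2$.

For the second term, note that $\tau=h_k(a-2R)+2Rh_k\le|a-2R|/4+4M$. If $|x-s|\le\tau$, it follows that
\[
|x-a/2+R|\ge|a-2R|/4-|s|-4M .
\]
By \eqref{eq:gauss} and \eqref{eq:tails}, the second term is at most $Ch_k^2\,a\,g(a)$. By \eqref{eq:sums}, these terms sum to at most $Ch_k^2R^{3/2}$. For $R_0$ large, we conclude that
\[
\sum_{j\le n_0}D_{k,j}\ge h_k^2\big(cR^2-CR^{3/2}\big)\ge\frac c2(R\ell)^2 .
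\]
Together with Step 4, this proves \eqref{eq:goal}.

\emph{Step 6: summing over the grid.}
Since $\sum_k\ell_k=L$, the steps with $\ell_k\ge L/(2K)$ have total length at least $L/2$. By \eqref{eq:tele} and \eqref{eq:goal},
\[
\sum_{j\le n_0}(\alpha-\hat\alpha_j)\ge c\,\alpha RL\min\{1,RL/K\}.
\]
Dividing by $n_0\le4RL$ proves the lemma.
\end{proof}

\subsection{Proof of parts (a) and (b)}
Let $n$ be a multiple of $n_0$. Let $p_{R,n}$ be the law on $\R^n$ with independent coordinates in which each of the $n_0$ scalar targets occurs $n/n_0$ times. From now on $j$ indexes these $n$ coordinates. Put $\rho:=n\alpha$. Since $n_0\alpha\le e^{-R/2}$, for any $\rho_*\ge e^{-R/2}$ we can choose $n$ so that $\rho\in[\rho_*/2,\rho_*]$.

Let $N_1\sim\mathrm{Binomial}(n,\alpha)$ be the number of nonzero coordinates. Then $\info(Z)=RN_1+n\log(1+e^{-R})$ and $ne^{-R}\le2\rho$, so
\begin{equation}\label{eq:HV}
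H\le2\rho R,\qquad V\le\rho R^2 .
\end{equation}

The exact denoiser acts coordinatewise, so both $\mu_K$ and $\hat\mu_K$ are product measures. From each terminal coordinate draw a bit with success probability $\sigma(x)$, with $x$ given by \eqref{eq:logodds}. The bits are independent, with means $\alpha$ under $\mu_K$ and $\hat\alpha_j$ under $\hat\mu_K$. The Bernoulli divergence satisfies
\begin{equation}\label{eq:kl}
\kl(x\|y)=\int_y^x\frac{x-t}{t(1-t)}\,dt\ge\frac{(x-y)^2}{2x}\qquad(0<y\le x<1).
\end{equation}
Data processing, convexity of $\kl$ and Lemma~\ref{lem:bias} give
\begin{equation}\label{eq:KLlow}
\KL(\mu_K\|\hat\mu_K)\ge\sum_{j=1}^n\kl(\alpha\|\hat\alpha_j)\ge\frac{\rho\beta^2}2 .
\end{equation}
For total variation, let $\mathcal I:=\{j:\hat\alpha_j\le\alpha\}$ and consider the event that all bits in $\mathcal I$ vanish:
\begin{equation}\label{eq:TVlow}
\TV(\mu_K,\hat\mu_K)\ge\prod_{j\in\mathcal I}(1-\hat\alpha_j)-(1-\alpha)^{|\mathcal I|}\ge(1-\alpha)^n\sum_{j\in\mathcal I}(\alpha-\hat\alpha_j)\ge(1-\rho)\rho\beta .
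\end{equation}

In each choice of $R$ below, the conditions $R\ge R_0$ and $L\le e^{R/40}$ hold once the constant $C$ in the theorem is large enough.

For (a), take $R=\bar H/2$ and $\rho_*=1/2$. This target does not depend on $K$ or on the grid. By \eqref{eq:HV}, $H^2+V\le\frac32R^2\le\bar H^2$. The claim follows from \eqref{eq:TVlow} and Pinsker's inequality.

For (b), take $R=\min\{\bar V/\bar H,K/L\}$ and $\rho_*=\bar H/(4R)\ge e^{-R/2}$. By \eqref{eq:HV}, $H\le\bar H$ and $V\le\bar V$. Here $\beta=c_1RL/K$, so \eqref{eq:KLlow} gives
\[
\KL(\mu_K\|\hat\mu_K)\ge c\,\frac{\bar HRL^2}{K^2}=c\min\Big\{\frac{\bar VL^2}{K^2},\frac{\bar HL}K\Big\}.
\]
Since $\bar V\ge(\bar H^2+\bar V)/2$, this proves (b).

\subsection{Proof of part (c)}
Choose $R\in[\bar H/(4q),\bar H/(2q)]$ such that $e^R$ is an integer. Then $\beta=c_1RL/K$. For $R_0$ large,
\[
\beta/2\ge1/K\ge e^{-\bar H/8}\ge e^{-qR/2},
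\]
so we may take $\rho_*=(\beta/2)^{1/q}$. Let $p'$ be $p_{R,n}$ conditioned on $\{N_1\le q\}$. Its weights are proportional to the integers $e^{R(q-N_1)}$, whose sum $N$ satisfies
\[
N\le e^{qR}(1+e^{-R})^n\le e^{qR+2}\le e^{\bar H}.
\]
Thus $p'$ is the uniform law on a list of $N$ points, with repetitions.

For independent bits, $\Prob(N_1\le q\mid\zeta_j=1)\le\Prob(N_1\le q)$, so conditioning on $\{N_1\le q\}$ does not increase the mean of any bit. Under $p'$, the prior mean of $\zeta_j$ is therefore at most $\alpha$. Likewise, its posterior mean $w_j$ is at most $\sigma(x)$, with $x$ given by \eqref{eq:logodds} in coordinate $j$.

Let $\hat x'_k$ be the value of \eqref{eq:logodds} in coordinate $j$ along the sampler for $p'$. The last bound gives $\hat x_k'\le f_\tau(\hat x'_{k-1})+\sqrt\tau\,\xi_k$. Each $u_k$ is increasing, and $\hat x_0'$ is stochastically dominated by $x_0$. Hence
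\[
\E\sigma(\hat x_K')=\E u_K(\hat x_K')\le\dots\le\E u_0(\hat x_0')\le\hat\alpha_j .
\]

Consider the continuous test function $\chi(y):=q^{-1}\sum_jw_j(\gamma_K,y)$, which takes values in $[0,1]$. By Lemma~\ref{lem:bias}, its mean under the sampler is at most $\rho(1-\beta)/q$. Its mean under the true terminal law is $\E[N_1\mid N_1\le q]/q$, and
\[
\rho\ge\E[N_1\mid N_1\le q]\ge\rho\,\Prob\big(\mathrm{Binomial}(n-1,\alpha)\le q-1\big)\ge\rho(1-\rho^q)\ge\rho(1-\beta/2).
\]
On every grid, the two means thus differ by at least $\rho\beta/(2q)$.

It remains to remove the repetitions. Keep $\chi$ fixed. By \eqref{eq:post}, \eqref{eq:sampler} and dominated convergence, both means are jointly continuous in the $N$ points and the grid. The $K$-step grids, with ties allowed, form a compact set. We can therefore perturb the points to be distinct while changing each mean by at most $\rho\beta/(8q)$, simultaneously on all grids.

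For the resulting uniform target, the gap between the means is at least $\rho\beta/(4q)$ and the true mean is at most $2\rho/q$. Draw a bit with success probability $\chi$. Data processing and \eqref{eq:kl} give
\[
\KL(\mu_K\|\hat\mu_K)\ge\frac{\rho\beta^2}{64q}\ge\frac c{q^3}\Big(\frac{\bar HL}K\Big)^{2+1/q},
\]
where we used $\rho\ge\frac12(\beta/2)^{1/q}$, $\beta\ge c_1\bar HL/(4qK)$ and $q^{-1/q}\ge\frac12$. \qed

\end{document}
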